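\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm,bbm}
\usepackage[hidelinks]{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ett}{\mathbbm{1}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\pmax}{p_{\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{How much is a randomisation device worth?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A sensitive multiple choice question can be asked by letting the respondent scramble her answer with a private randomisation device, or by showing her some lists and asking which of them contains her choice. We compare the second approach with every possible version of the first. Suppose that no answer may raise the probability of any choice by more than a factor $1/\delta$, where $\delta\le1/2$. Then any randomised design can be replaced by a list design whose covariance matrix is at most three times as large, for all linear estimands at once. The level $\delta$ is kept up to the share of a single choice. The best possible factor is $(1-\delta)/\delta$ for $\delta>1/3$, and in the limit $\delta\to0$ it lies between $2$ and $2.13$. We also obtain universal factors when the level must be kept exactly, under a condition on the small choices, and when anonymity is measured by mutual information, under no condition at all.
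\end{abstract}

\section{Introduction}

A respondent who is asked a sensitive question is usually protected by a randomisation device. She draws a card or throws a die in private, and the outcome scrambles her answer \cite{warner}. The device is also what makes such surveys awkward. It has to be supplied, explained and trusted, and it may instruct her to say something false.

Lager{\aa}s and Lindholm \cite{LL} proposed two methods for polling party preferences that bring out this conflict. In their pair method the respondent names her own party together with a privately randomised decoy. In their list method the interviewer does all the randomising, in the open, and she only says whether her party is on the list she is shown. With ten equally large parties the list method has four times the variance of the pair method. However, it also gives more anonymity, and neither method is compared with the best design available. This leaves open a basic question: at equal anonymity, how much precision is lost by doing without the device?

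We show that the loss is a small constant factor. We let the interviewer show several disjoint lists, and we protect every party against every answer. Our main result, Theorem \ref{thm:three}, turns an arbitrary randomised design into such a list design at the cost of a factor of at most three in variance. The bound is a matrix inequality, so one list design serves all party shares, coalitions and contrasts. It does not depend on the number of parties or their sizes, which enter only through a rounding of the anonymity level. Theorem \ref{thm:sharp} shows that the device cannot be removed for free. When the respondent may reveal many bits, it is worth a factor between $2$ and $2.13$ in the worst case. Theorem \ref{thm:exact} removes the rounding, and Theorem \ref{thm:mi} treats the entropy measure recommended in \cite{LL}.

Designs known as non-randomised, see e.g.\ \cite{yu}, typically replace the device by a private innocuous attribute such as the month of birth. Mathematically that attribute is a device, and we count these designs as randomised. Comparisons at equal protection go back to \cite{LW} and are well developed for a dichotomous attribute \cite{nayak}. Wang and Ding \cite{WD} study inference from truthful set-valued answers, and observe that not every such design can be realised by presenting a random subset. Our anonymity level is the pointwise maximal leakage of \cite{PML}. Optimal randomised mechanisms for it are described in \cite{GSO}, explicitly in special cases and by a linear program in general.

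The closest result known to us is due to Ravi \cite{ravi}, who works with local differential privacy. He shows that grouping the choices, and then applying randomised response to the group label, retains a fraction $(1-e^{-2})/2\approx0.432$ of the optimal mutual information about a hypothesis. He also gives an instance where it retains less than $0.799$. There the protection still comes from a device, and the groups may be arbitrarily small. Here the lists are the only protection, so every list must be large, and this is the main difficulty. Ravi's constant appears as the contribution of the first phase of our construction. A second phase raises it to $0.470$, and we prove that $1/2$ cannot be exceeded.

Like \cite{ravi}, we draw sets at random and give each point to the first set that contains it. This idea also underlies min-wise hashing \cite{broder}, the rounding of \cite{KT} and the strong functional representation lemma \cite{LE}. That lemma removes private randomness at an additive cost in mutual information, but gives no protection against an unlucky answer. We turn the sampling into a localisation process in the sense of \cite{CE}, which lets us fill up the small lists and keep track of the information lost. The final rounding step is standard \cite{LST,GKPS}.

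\section{Measures of anonymity and information}\label{sec:measures}

\subsection{Designs and lists}

The true choice $T$ of a respondent takes the values $1,\dots,N$, which we call parties, with probabilities $p_i>0$. Put $\pmax=\max_ip_i$. For a measure $\mu$ and a function $f$ on the parties we write $\mu(f)=\sum_i\mu_if(i)$. The \emph{support} of a set $B$ is $p(B)=p(\ett_B)$. Logarithms are natural.

A \emph{design} $Q$ gives the probability $Q(r\mid i)$ of the answer $R=r$ when $T=i$. The set of answers is finite or countable, and we assume $Q(r):=\sum_ip_iQ(r\mid i)>0$. The answer includes everything the interviewer sees, in particular which question was asked.

In a \emph{list design} $\calL$ the interviewer draws, independently for each respondent, a random partition of the parties. We call the partition a \emph{questionnaire} and its blocks \emph{lists}. The respondent points to the list that contains her party. She randomises nothing and always tells the truth. The list method of \cite{LL} is the case of two lists.

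\subsection{Anonymity}

A design has \emph{anonymity level} $\delta$ if
\begin{equation}\label{eq:level}
\Prob(T=i\mid R=r)\le p_i/\delta\qquad\text{for all $i$ and $r$.}
\end{equation}
Thus no respondent gives away more than $\log_2(1/\delta)$ bits about her choice, whatever she is asked and whatever she answers. It follows that the jeopardy \cite{LW} of every set $\calS$ with $p(\calS)<\delta$ is at most $(1-p(\calS))/(\delta-p(\calS))$, so one need not decide which parties are sensitive. A list design has level $\delta$ exactly when all its lists have support at least $\delta$.

The corresponding population average is the mutual information $I[T;R]$. For a list design it is the expectation of $-\sum_Bp(B)\log p(B)$, the sum being over the lists of the questionnaire.

\subsection{Information and variance}

Call $f$ \emph{centred} if $p(f)=0$. The Fisher information at $z=0$ of one answer, in the model $p_i(1+zf(i))$, is
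\[
F_Q(f):=\Ex\big[\,\Ex[f(T)\mid R]^2\,\big].
\]
For a list design, $F_\calL(f)=\Ex\sum_Bp(f\ett_B)^2/p(B)$. We say that $\calL$ is \emph{within a factor $C$} of $Q$ if
\[
F_Q(f)\le C\,F_\calL(f)\qquad\text{for all centred $f$.}
\]
This has a finite-sample meaning.

\begin{lemma}\label{lem:est}
Let $\calL$ be within a factor $C$ of $Q$. Consider any unbiased estimator of a vector of linear functions of the party shares, based on $n$ answers under $Q$. Then there is an estimator based on $n$ answers under $\calL$ which is unbiased in every population and whose covariance matrix at $p$ is at most $C$ times as large, in the positive semidefinite order.
\end{lemma}

All proofs are given in Appendix \ref{sec:proofs}.

As in \cite{LL}, anonymity is measured against a distribution $p$ on which there is rough agreement, and our lists are built from this $p$. The comparison is stable under errors in it. If each true share is within a factor $e^\eta$ of $p_i$, then so is the probability of every answer, in any design. The supports of the lists and the Fisher information matrices then change by a factor of at most $e^\eta$, and $C$ becomes at most $Ce^{2\eta}$.

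\section{Replacing the device by lists}

\subsection{Building the lists}\label{sec:build}

Let $Q$ have level $\delta$ and put $g_r(i):=\delta\,Q(r\mid i)/Q(r)$. Then
\begin{equation}\label{eq:g}
0\le g_r\le1,\qquad p(g_r)=\delta,\qquad\sum_rQ(r)g_r(i)=\delta\ \text{ for all }i,
\end{equation}
and $\Ex[f(T)\mid R=r]=p(g_rf)/\delta$. One may think of $g_r$ as a blurred list of support $\delta$. These blurred lists overlap, and we must make them disjoint without making any of them small.

Blurring is easily removed. A \emph{fractional questionnaire} is a collection of non-negative measures $\mu_1,\dots,\mu_L$ with sum $p$.

\begin{lemma}\label{lem:round}
For every fractional questionnaire there is a random partition $B_1,\dots,B_L$ such that always $p(B_b)>\mu_b(1)-\pmax$, and such that for every $f$
\[
\Ex\sum_b\frac{p(f\ett_{B_b})^2}{p(B_b)}\ge\sum_b\frac{\mu_b(f)^2}{\mu_b(1)}.
\]
Here terms $0/0$ are read as $0$.
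\end{lemma}

To deal with the overlaps we keep a \emph{pool} of voters not yet assigned to a list. It is a measure $\rho\pi\le p$, where $\pi$ is a probability distribution. Initially $\rho=1$ and $\pi=p$. Suppose that $\rho>\delta$ and write $\bar g_r:=\pi(g_r)$. By \eqref{eq:g},
\begin{equation}\label{eq:gbar}
\bar g_r\le\delta/\rho,\qquad\sum_rQ(r)\bar g_r=\delta.
\end{equation}
A \emph{step} is specified by numbers $\theta_r\in(0,1]$ and $A\ge\sum_rQ(r)/\theta_r$. With probability
\begin{equation}\label{eq:step}
\frac{Q(r)(1-\theta_r\bar g_r)}{\theta_r(A-\delta)}
\end{equation}
it removes the \emph{piece} $\theta_rg_r\,\rho\pi$, so that the new pool is $\rho'\pi'=(1-\theta_rg_r)\rho\pi$. By \eqref{eq:gbar} these probabilities add up to at most one, and with the remaining probability nothing is removed. In a \emph{plain} step $\theta_r=A=1$. Every piece has mass at most $\delta$.

The probabilities \eqref{eq:step} make the composition of the pool a martingale. We measure the information left in the pool about $f$ by the vector $x$ with
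\[
x_r:=\Cov_\pi(g_r,f),\qquad\|x\|^2:=\sum_rQ(r)x_r^2.
\]
Initially $\|x\|^2=\delta^2F_Q(f)$ for centred $f$.

\begin{lemma}\label{lem:pool}
Put $w_r=\theta_r/\big((A-\delta)(1-\theta_r\bar g_r)\big)$, and let $x'$ be the value of $x$ after the step. Then $\Ex[\pi']=\pi$, and
\begin{align}
\Ex\big[(\pi'(f)-\pi(f))^2\big]&=\sum_rQ(r)w_rx_r^2,\label{eq:gain}\\
\|\Ex[x']-x\|&\le\frac{\delta^2}{\rho}\,\big(\sup_rw_r\big)\|x\|.\label{eq:drift}
\end{align}
\end{lemma}

There are about $1/\delta$ steps, and by \eqref{eq:drift} each uses up only a fraction of order $\delta^2$ of $x$. The pool therefore stays informative while it shrinks.

\subsection{The worth of a device}

Take plain steps, top up each piece to mass $\delta$ from what is then left in the pool, and apply Lemma \ref{lem:round}. This gives our main result.

\begin{theorem}\label{thm:three}
Let $0<\delta\le1/2$. For every population $p$ and every design $Q$ with anonymity level $\delta$, there is a list design in which all lists have support greater than $\delta-\pmax$, and which is within a factor
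\[
\min\Big\{3,\ \frac{1-\delta}{\delta}\Big\}
\]
of $Q$.
\end{theorem}

If the parties are equally large and $\delta N$ is an integer, the lists have exactly the required level $\delta$.

Define the \emph{worth} $W(\delta)$ of a device as the infimum of the factors for which Theorem \ref{thm:three} holds, for all $N$, $p$ and $Q$. Thus $W(\delta)\le3$. For small $\delta$ it pays to postpone the topping up, and to use later pieces to fill the gaps.

\begin{theorem}\label{thm:sharp}
For $1/3<\delta\le1/2$ we have $W(\delta)=(1-\delta)/\delta$. Moreover,
\[
2\le\liminf_{\delta\to0}W(\delta)\le\limsup_{\delta\to0}W(\delta)\le\frac1{c_*}<2.13,
\]
where
\[
c_*=\frac{1-e^{-2}}2+\int_0^{1/e}\frac{u\,du}{2-u}=0.4709\ldots
\]
\end{theorem}

The design behind the lower bound $2$ is simple. Each respondent has $k$ out of about $k^2$ possible traits, and she names one of hers at random.

\subsection{Keeping the level exactly}

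The term $\pmax$ matters little when all parties are small. Suppose $\delta':=\delta+\pmax\le1/2$ and put $\alpha=\delta(1-\delta')/(\delta'(1-\delta))$. The design $\alpha Q(r\mid i)+(1-\alpha)Q(r)$ has level $\delta'$ and information $\alpha^2F_Q$. Theorem \ref{thm:three} applied to it gives lists of level $\delta$ within a factor $3/\alpha^2$, and this tends to $3$ as $\pmax/\delta\to0$.

Large parties are no obstacle either, provided that the small ones can hide among each other.

\begin{theorem}\label{thm:exact}
Suppose that the parties with $p_i<\delta$ have total support at least $4\delta$. Then for every design $Q$ with anonymity level $\delta$ there is a list design with anonymity level $\delta$ which is within a factor $241$ of $Q$.
\end{theorem}

The number $4$ cannot be replaced by anything below $2$. If there are three parties and two of them have support just below $\delta$, then no questionnaire of level $\delta$ separates those two, whereas randomised response does.

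\subsection{Mutual information}

If only the average amount of divulged information is restricted, no condition on the population is needed.

\begin{theorem}\label{thm:mi}
For every population and every design $Q$ there is a list design which has no larger mutual information $I[T;R]$ and is within a factor $12$ of $Q$.
\end{theorem}

\section{The pair method and the list method revisited}

Consider $N$ equally large parties, with $N$ even. The balanced list method of \cite{LL} has level $1/2$, and at this level the factor in Theorem \ref{thm:three} is one. So if no respondent may reveal more than one bit, yes/no lists can match every randomised design. The pair method has level $2/N$, and it is reproduced exactly by a questionnaire that splits the parties into pairs uniformly at random. The factor four found in \cite{LL} is thus the price of more anonymity, and not of doing without a device.

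Theorem \ref{thm:three} is most useful when there are many choices, for instance when several sensitive questions are cross-classified. In the Swedish election of 2014, as tabulated in \cite{LL}, the largest party had $31\%$, and the theorem says little. The choices below $8\%$ add up to $32.8\%$, however, so Theorem \ref{thm:exact} applies with $\delta=0.08$.

\section{Concluding remarks}

At equal anonymity, a private randomisation device can reduce the required sample size by no more than a constant factor. The alternative asks nothing of the respondent except one truthful answer, and she can judge her protection by reading the list she points to. For populations of small parties and small $\delta$, the worst-case factor has been determined to within seven per cent.

We have not found the exact value of $W(\delta)$ for $\delta\le1/3$. The lower bound $2$ arises in two unrelated ways, as $\delta\downarrow1/3$ and as $\delta\to0$, and we conjecture that $\sup_\delta W(\delta)=2$. The constants in Theorems \ref{thm:exact} and \ref{thm:mi} have not been optimised. We have also assumed that all parties require the same level of protection, and that respondents follow their instructions.

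\appendix

\section{Proofs}\label{sec:proofs}

We repeatedly use the following form of the Cauchy--Schwarz inequality. If $V\ge0$, and $U=0$ whenever $V=0$, then
\begin{equation}\label{eq:cs}
\Ex[U^2/V]\ge(\Ex[U])^2/\Ex[V].
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:est}]
Consider first one estimand $p(a)$, and let the given estimator have variance $v$ at $p$. The Cram\'er--Rao inequality gives
\[
p(af)^2\le nvF_Q(f)\le nvCF_\calL(f)\qquad\text{for all centred }f.
\]
Let $R$ be the answer under $\calL$, and let $H\subset L^2$ be the space of all $\Ex[f(T)\mid R]$ with $f$ centred. By the display, $\Ex[f(T)\mid R]\mapsto p(af)$ is a well-defined linear functional on $H$, with squared norm at most $nvC$. Let $\psi_a(R)\in H$ represent it.

Then $\Ex[\psi_a(R)]=0$ and $\Ex[\psi_a(R)f(T)]=p(af)$ for all centred $f$. Hence $\Ex[\psi_a(R)\mid T=i]=a(i)-p(a)$ for all $i$. The estimator $p(a)+n^{-1}\sum_l\psi_a(R_l)$ is therefore unbiased in every population, and its variance at $p$ is at most $Cv$. Since $\psi_a$ is linear in $a$, the matrix statement follows by considering linear combinations of the estimands.
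\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:round}]
Call a pair $(i,b)$ open if $0<\mu_b(\{i\})<p_i$, and regard the open pairs as edges of a bipartite graph. A party with an open pair has at least two. So if there are open pairs, the graph contains either a cycle, or a path whose two ends are indices $b$ with only one open pair. Add $z$ and $-z$ alternately to the entries along it. Here $z$ has mean zero and takes the two extreme values that keep all entries in their intervals $[0,p_i]$. The total of each party is preserved and at least one pair closes. Repeating this, we end with a partition satisfying $\Ex[p\ett_{B_b}]=\mu_b$.

The mass of $\mu_b$ does not change until $b$ has a single open pair $(i,b)$, and after that it falls by less than $p_i$. The inequality in the lemma is \eqref{eq:cs}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pool}]
If the piece for $r$ is removed, then for any function $\phi$
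\[
\pi'(\phi)-\pi(\phi)=-\frac{\theta_r\Cov_\pi(g_r,\phi)}{1-\theta_r\bar g_r}.
\]
Multiply by \eqref{eq:step} and sum over $r$. The result is zero, because $\sum_rQ(r)g_r$ is constant. In the same way,
\[
\Ex\big[(\pi'(\phi)-\pi(\phi))(\pi'(f)-\pi(f))\big]=\sum_rQ(r)w_r\Cov_\pi(g_r,\phi)\,x_r.
\]
Taking $\phi=f$ gives \eqref{eq:gain}. Taking $\phi=g_s$ and using the law of total covariance gives $\Ex[x']=x-\Gamma(wx)$, where
\[
(\Gamma y)_s=\sum_rQ(r)\Cov_\pi(g_s,g_r)y_r.
\]
The operator $\Gamma$ is positive semidefinite on $L^2(Q)$. By Cauchy--Schwarz, \eqref{eq:g} and \eqref{eq:gbar},
\[
\langle y,\Gamma y\rangle\le\pi\Big(\Big(\sum_rQ(r)y_rg_r\Big)^2\Big)\le\delta\sum_rQ(r)y_r^2\bar g_r\le\frac{\delta^2}\rho\|y\|^2.
\]
This proves \eqref{eq:drift}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
Put $K=1/\delta$, $L=\lfloor K\rfloor$ and $u_j=1-j\delta$. Take $L-1$ plain steps, giving pools $\rho_j\pi_j$ for $j=0,\dots,L-1$. Since pieces have mass at most $\delta$, we have $\rho_j\ge u_j$, and so $\pi_j(g_r)\le\delta/u_j$. Hence $\pi_{j+1}\le\pi_j/(1-\delta/u_j)$, that is, $u_{j+1}\pi_{j+1}\le u_j\pi_j$. The measures
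\[
\mu_{j+1}=u_j\pi_j-u_{j+1}\pi_{j+1}\quad(0\le j\le L-2),\qquad\mu_L=u_{L-1}\pi_{L-1}
\]
thus form a fractional questionnaire with all masses at least $\delta$. Let $\calL$ be obtained from it by Lemma \ref{lem:round}. Its lists have the required support, and it does not depend on $f$.

Let $f$ be centred and $M_j=\pi_j(f)$, so that $M_0=0$. Expanding the squares shows that
\[
\frac{\mu_{j+1}(f)^2}{\delta}+u_{j+1}M_{j+1}^2-u_jM_j^2=\frac{u_ju_{j+1}}\delta(M_{j+1}-M_j)^2.
\]
Summing over $j$, we get
\begin{equation}\label{eq:sum}
F_\calL(f)\ge\sum_{j=0}^{L-2}\frac{u_ju_{j+1}}\delta\,\Ex\big[(M_{j+1}-M_j)^2\big].
\end{equation}

In the step from pool $j$ we have
\[
\frac1{1-\delta}\le w_r\le\frac{u_j}{(1-\delta)u_{j+1}},
\]
and for $j=0$ we have exactly $w_r=(1-\delta)^{-2}$. Write $x_j$ for the vector $x$ of pool $j$. By \eqref{eq:drift} and Jensen's inequality,
\[
\Ex\|x_{j+1}\|^2\ge(1-\eta_j)^2\,\Ex\|x_j\|^2,\qquad\eta_j=\frac1{(K-1)(K-j-1)}\le1.
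\]
Put $a_j=(K-j)(K-j-1)$. Inserting \eqref{eq:gain} and $\|x_0\|^2=\delta^2F_Q(f)$ in \eqref{eq:sum} gives
\[
F_\calL(f)\ge\frac{S\,F_Q(f)}{K^2(K-1)},\qquad S=K+\sum_{j=0}^{L-2}a_j\prod_{l<j}(1-\eta_l)^2.
\]
The separate term $K$ comes from the larger value of $w_r$ in the first step. Since $S\ge K+a_0=K^2$, the design $\calL$ is within a factor $K-1$. This proves the theorem for $K\le4$.

For $K>4$, put $G(z)=(z+1)z(z-1)/3$, so that $a_j=G(K-j)-G(K-j-1)$. As $0\le G(K-L+1)<2$, we have $\sum_ja_j>G(K)-2$ and $\sum_{j\ge l}a_j\le G(K-l)$. Each product in $S$ is at least $1-2\sum_{l<j}\eta_l$, and
\[
2\sum_ja_j\sum_{l<j}\eta_l\le2\sum_{l=0}^{L-3}\eta_lG(K-l-1)\le\frac2{3(K-1)}\sum_{l=0}^{L-3}a_l\le\frac{2K(K+1)}9.
\]
Therefore
\[
S\ge K+G(K)-2-\frac{2K(K+1)}9=\frac{K^2(K-1)}3+\frac{K^2+4K-18}9\ge\frac{K^2(K-1)}3,
\]
and $\calL$ is within a factor $3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp} for $1/3<\delta\le1/2$]
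The upper bound is Theorem \ref{thm:three}. For the lower bound take $N$ equally large parties and $m=\lceil\delta N\rceil$. Let the respondent report a uniformly random set of $m$ parties that contains her own. This design has level $\delta$. For any design, the sum of $F_Q(f)$ over an orthonormal basis of the centred functions in $L^2(p)$ is
\[
\sum_{r,i}\frac{p_iQ(r\mid i)^2}{Q(r)}-1,
\]
which here equals $N/m-1$. For large $N$ we have $\delta-1/N>1/3$, so a questionnaire has at most two lists, and the corresponding sum for $\calL$ is at most $1$. Letting $N\to\infty$ gives $W(\delta)\ge1/\delta-1$.
\end{proof}

\begin{proof}[Proof of the upper bound as $\delta\to0$]
Fix $\tau\in(0,1)$ and $\sigma>0$. The terms $O(\cdot)$ and $o(1)$ below may depend on $\tau$ and $\sigma$, but are uniform in $p$, $Q$, $f$, $r$ and the step $j$.

In the first phase take $\lfloor\tau/\delta\rfloor$ plain steps. In the second take $\lfloor2\sigma/\delta\rfloor$ steps with
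\[
A=2,\qquad1/\theta_r=\max\{1,\bar g_r/\delta\}.
\]
This is allowed, as $\sum_rQ(r)/\theta_r\le2$ by \eqref{eq:gbar}. In the second phase a piece has mass at most $\rho\delta$, and $\theta_r\ge\rho$. Hence $\rho_j$ and all $\theta_{j,r}$ stay above a positive constant, and $w_r=O(1)$.

Put $t_j=\sum_{l<j}\delta/A_l$. The increment $\rho_{j+1}-\rho_j$ is $O(\delta)$, and by \eqref{eq:gbar} and \eqref{eq:step} its conditional mean is $-\rho_j\delta/A_j+O(\delta^2)$. Thus $\Ex[(\rho_j-e^{-t_j})^2]$ grows by at most $O(\delta^2)$ in each step, and
\begin{equation}\label{eq:conc}
\Ex\big[(\rho_j-e^{-t_j})^2\big]=O(\delta).
\end{equation}

Take $L=\lfloor1/\delta\rfloor$ containers of capacity $1/L$. Before each step select a container with the most free space, and put the piece there. It always fits. In the first phase there is an empty container. In the second the free spaces add up to $\rho$, so the largest is at least $\rho/L\ge\rho\delta$.

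At any time let $\mu_b$ be the contents of container $b$ plus $e_b\pi$, where $e_b$ is its free space. These measures form a fractional questionnaire with all masses $1/L\ge\delta$. Let $\calL$ be obtained from the final one by Lemma \ref{lem:round}.

In one step $\mu_b$ changes by $-(\rho-e_b)(\pi'-\pi)$ for the selected container, and by $e_b(\pi'-\pi)$ for the others. So each $\mu_b(f)$ is a martingale, starting at $0$ when $f$ is centred. Put $X_j=x_j/\delta$, so that $\|X_0\|^2=F_Q(f)$. We add up the squared martingale increments and keep only those of the selected containers. Using \eqref{eq:gain} and $w_r\ge\theta_r/A$, we obtain
\begin{equation}\label{eq:two}
F_\calL(f)\ge(1-o(1))\sum_j\frac\delta{A_j}\sum_rQ(r)\,\Ex\big[\rho_j^2\theta_{j,r}X_{j,r}^2\big].
\end{equation}
In particular $\delta\sum_j\Ex\|X_j\|^2=O(F_\calL(f))$, the sum being over all steps. There are $O(1/\delta)$ steps, so \eqref{eq:drift} and Cauchy--Schwarz give
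\begin{equation}\label{eq:mean}
\|\Ex[X_j]-X_0\|\le O(\delta^2)\sum_{l<j}\Ex\|X_l\|=O(\delta)\sqrt{F_\calL(f)}.
\end{equation}

By \eqref{eq:cs}, the expectation in \eqref{eq:two} is at least $(\Ex[X_{j,r}])^2/\Ex[\rho_j^{-2}\theta_{j,r}^{-1}]$. In the first phase the denominator is $e^{2t_j}+o(1)$, by \eqref{eq:conc}. In the second, $\rho\bar g_r\le\delta$ implies
\[
1/\theta_r\le1+(1-\rho)\bar g_r/\delta.
\]
The variable $\pi_j(g_r)/\delta$ is bounded, and it has mean one for each $r$ because $\pi_j$ is a martingale. By \eqref{eq:conc}, the denominator is then at most $e^{2t_j}(2-e^{-t_j})+o(1)$.

Inserting these bounds and \eqref{eq:mean} in \eqref{eq:two} yields
\[
\sqrt{F_\calL(f)}\ge\big(\sqrt c-o(1)\big)\Big(\sqrt{F_Q(f)}-O(\delta)\sqrt{F_\calL(f)}\Big),
\]
where
\[
c=\int_0^\tau e^{-2t}\,dt+\int_\tau^{\tau+\sigma}\frac{e^{-2t}}{2-e^{-t}}\,dt.
\]
Thus $\limsup W(\delta)\le1/c$, and $c\to c_*$ as $\tau\to1$ and $\sigma\to\infty$.
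\end{proof}

\begin{proof}[Proof of the lower bound as $\delta\to0$]
Put $M=\lceil\delta^{-2}\rceil$, $k=\lceil\delta M\rceil$ and $a=k/M$. Let $T$ be a uniformly random $k$-subset of $\{1,\dots,M\}$, and let $R$ be a uniformly random element of $T$. This design has level $a\ge\delta$. The functions $f_j=\ett\{j\in T\}-a$ are centred. Keeping only the answer $R=j$ in $F_Q(f_j)$, we find
\[
\sum_jF_Q(f_j)\ge(1-a)^2\to1.
\]
Put $\beta=\delta-\pmax$ and note that $\beta/a\to1$. Fix a questionnaire whose lists have support at least $\beta$, and write $a_{Bj}=\Prob(j\in T\mid T\in B)$. It suffices to show that, uniformly over such questionnaires,
\begin{equation}\label{eq:half}
\sum_Bp(B)\sum_j(a_{Bj}-a)^2\le\tfrac12+o(1).
\end{equation}

For a given list $B$, the numbers $z_j=a_{Bj}/a$ have average one. By Maclaurin's inequality $\Ex\prod_{j\in T}z_j\le1$. Restricting this expectation to $B$ and using Jensen's inequality gives $p(B)\exp(\sum_ja_{Bj}\log z_j)\le1$. Hence
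\begin{equation}\label{eq:ent}
\sum_j\varphi(a_{Bj})\le\log(1/\beta),\qquad\text{where }\varphi(z)=z\log(z/a)-z+a\ge0.
\end{equation}

Fix $\varepsilon\in(0,1)$, and call $(B,j)$ heavy if $a_{Bj}\ge\varepsilon$. The ratio $(z-a)^2/\varphi(z)$ increases with $z$, since $\varphi''$ decreases. Also $\varphi(\varepsilon)\sim\varepsilon\log(1/\beta)$. For small $\delta$, \eqref{eq:ent} therefore shows that the pairs that are not heavy contribute at most $2\varepsilon$ to \eqref{eq:half}, and that each list belongs to at most $2/\varepsilon$ heavy pairs.

Let $y_j$ be the sum of $p(B)a_{Bj}$ over the lists $B$ for which $(B,j)$ is heavy. Then $y_j\le a$, and the heavy pairs contribute at most $\beta^{-1}\sum_jy_j^2$ to \eqref{eq:half}. For a set $J$ of indices, $\sum_{j\in J}y_j$ is the expected number of $j\in J\cap T$ that are heavy for the list containing $T$. Any count $h$ is at most $\ett\{h\ge1\}+\binom h2$. There are at most $1/\beta$ lists, and two given indices both lie in $T$ with probability at most $a^2$. With $t=a|J|$ we get
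\begin{align*}
\sum_{j\in J}y_j&\le\Prob(T\cap J\ne\emptyset)+\frac{2a^2}{\varepsilon^2\beta}\\
&\le1-\Big(1-\frac t{k(1-a)}\Big)_+^k+o(1)=1-e^{-t}+o(1),
\end{align*}
uniformly in $J$. For $s\in(0,1]$, the choice $J=\{j:y_j>sa\}$ gives
\[
\sum_j(y_j-sa)_+\le\sup_{t\ge0}(1-e^{-t}-st)+o(1)=1-s+s\log s+o(1),
\]
uniformly in $s$. Therefore
\[
\frac1a\sum_jy_j^2=2\int_0^1\sum_j(y_j-sa)_+\,ds\le\frac12+o(1).
\]
As $\varepsilon$ was arbitrary, \eqref{eq:half} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $\calS$ be the set of parties with $p_i<\delta$. Put $s=p(\calS)$, $\tilde p=p(\cdot\mid\calS)$ and $d=\delta/s\le1/4$. Note that $\tilde p(g_r)\le d$.

We first build a design $Q^*$ for the population $\tilde p$. Under a law $\Prob_0$, let $\nu=(\nu_r)$ be independent Poisson variables with means $dQ(r)/\delta$. Put
\[
G_\nu(i)=1-(1-2d)\prod_r(1-g_r(i))^{\nu_r}\in[2d,1].
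\]
By \eqref{eq:g}, $\Ex_0[G_\nu(i)]=Z:=1-(1-2d)e^{-d}$ for every $i$, and $Z\le3d$. So $Q^*(\nu\mid i)=\Prob_0(\nu)G_\nu(i)/Z$ is a design, and it has level $2d$.

Let $f$ be centred and vanish outside $\calS$. Put $y_r=\tilde p(g_rf)$ and $\Psi=\delta^{-1}\sum_rQ(r)y_r^2$, so that $F_Q(f)=s\Psi/d$. The statistic $Y=\sum_r\nu_ry_r$ has $\Ex_0[Y]=0$ and $\Ex_0[Y^2]=d\Psi$. Weighting $\Prob_0$ by $\prod_r(1-g_r(i))^{\nu_r}$ gives $e^{-d}$ times the law of independent Poisson variables with means $dQ(r)(1-g_r(i))/\delta$. Hence, under $\tilde p$ and $Q^*$,
\begin{align*}
Z\,\Ex[f(T)Y]&=(1-2d)e^{-d}\,d\Psi,\\
Z\,\Ex[Y^2]&\le d\Psi\big(1-(1-2d)e^{-d}(1-d)\big)\le4d^2\Psi.
\end{align*}
By Cauchy--Schwarz, the information of $Q^*$ about $f$ is at least
\[
\frac{\Ex[f(T)Y]^2}{\Ex[Y^2]}\ge\frac{(1-2d)^2e^{-2d}\,\Psi}{12d}\ge\frac\Psi{80d}.
\]

Apply Theorem \ref{thm:three} to $Q^*$. All parties in $\calS$ have $\tilde p_i<d$, so the lists have $\tilde p$-support above $d$, and hence $p$-support above $\delta$. Add each party outside $\calS$ as a list of its own, and call the result $\calL$. It has level $\delta$.

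Write a general centred $f$ as $f_0+f_1$, where $f_1=(f-\tilde p(f))\ett_\calS$. Since $f_0$ is constant on every list,
\[
F_\calL(f)=p(f_0^2)+F_\calL(f_1)\ge p(f_0^2)+F_Q(f_1)/240.
\]
On the other hand, by the triangle inequality and Cauchy--Schwarz,
\[
F_Q(f)\le\Big(\sqrt{p(f_0^2)}+\sqrt{F_Q(f_1)}\Big)^2\le241\Big(p(f_0^2)+\frac{F_Q(f_1)}{240}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mi}]
Put $\ell_r(i)=Q(r\mid i)/Q(r)$ and $D_r=p(\ell_r\log\ell_r)$, so that $I[T;R]=\sum_rQ(r)D_r$. Answers with $D_r=0$ carry no information and are omitted below.

Fix $r$ and drop it from the notation. Let $m$ be a median of $\ell$ under $p$, and note that $m\le2$ since $p(\ell)=1$. For $t>0$ let $S_t=\{\ell>t\}$ if $t\ge m$ and $S_t=\{\ell\le t\}$ if $t<m$. Then $v_t:=p(S_t)\le1/2$, and
\[
\int\ett_{S_t}\,dt=|\ell-m|,\qquad\int v_t\,dt=p(|\ell-m|)\le p(\ell)=1.
\]
For centred $f$ we have $|p(\ell f)|\le\int|p(f\ett_{S_t})|\,dt$. All integrals are taken over the $t$ with $v_t>0$.

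Put $\Lambda(v)=v\sqrt{\log(e/v)}$ and $J=\int\Lambda(v_t)\,dt$. We claim that $J^2\le4D$. Realise $T$ as a function of a uniform variable $U$ on $(0,1)$ in such a way that $\ell$ increases with $U$. Let $\xi=-\Lambda'(U)$ for $U<1/2$ and $\xi=\Lambda'(1-U)$ for $U>1/2$. Then $\xi$ is symmetric, and $J=\Ex[(\ell-m)\xi]=\Ex[\ell\xi]$. We have
\[
\Lambda'(v)^2=\log(1/v)+\frac1{4\log(e/v)},
\]
so $\xi^2\le1+E$, where $E=-\log(2\min\{U,1-U\})$ is standard exponential. Thus $\Ex[\xi^{2k}]\le2^kk!$, and $\Ex[e^{z\xi}]\le e^{z^2}$ for all $z$. The variational inequality for relative entropy gives $zJ\le D+\log\Ex[e^{z\xi}]\le D+z^2$. The claim follows on taking $z=J/2$.

Now let $\omega_t=\min\big\{\tfrac13,\ D/(J\sqrt{\log(e/v_t)})\big\}$. Then
\[
\int\omega_tv_t\log(e/v_t)\,dt\le D,\qquad\int\frac{v_t}{\omega_t}\,dt\le3+\frac{J^2}D\le7.
\]
By Cauchy--Schwarz, $p(\ell f)^2\le7\int\omega_t\,p(f\ett_{S_t})^2/v_t\,dt$.

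Restore the index $r$, and for non-empty $S$ put $\lambda_S=\sum_rQ(r)\int\omega_{r,t}\ett\{S_{r,t}=S\}\,dt$. We have shown that
\begin{equation}\label{eq:lam}
\sum_S\lambda_Sp(S)\log\frac e{p(S)}\le I[T;R],\qquad F_Q(f)\le7\sum_S\lambda_S\frac{p(f\ett_S)^2}{p(S)}.
\end{equation}
Moreover, $\kappa_i:=\sum_{S\ni i}\lambda_S\le\frac13\sum_rQ(r)(\ell_r(i)+2)\le1$ for every $i$.

During the time interval $[0,1]$, let each set $S$ arrive at Poisson rate $\lambda_S$, and let each party $i$ be withdrawn at rate $1-\kappa_i$, all independently. An arriving set forms a new list from those of its members that are neither listed nor withdrawn. At the end, all unlisted parties form one last list. This defines $\calL$.

If the new lists have supports $z_1,z_2,\dots$, the last list contributes at most $\sum_jz_j$ to the entropy of the questionnaire. The entropy is thus at most $\sum_jz_j\log(e/z_j)$. Since $z\log(e/z)$ increases on $[0,1]$, the first inequality in \eqref{eq:lam} shows that $\calL$ has mutual information at most that of $Q$.

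Given that $S$ arrives at time $t$, each of its members joins the new list with probability $e^{-t}$. By \eqref{eq:cs}, this list contributes at least $e^{-t}p(f\ett_S)^2/p(S)$ to the information in expectation. Integrating over $t$ and using the second inequality in \eqref{eq:lam}, we obtain
\[
F_\calL(f)\ge\frac{1-e^{-1}}7F_Q(f)\ge\frac{F_Q(f)}{12}.\qedhere
\]
\end{proof}

\end{document}
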